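# Global convergence of primal-dual learning for contextual stochastic combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that end with a combinatorial optimization layer are trained on non-convex objectives. The primal-dual algorithm of Bouvier, Prunet, Leclère and Parmentier is only known to reach a stationary point or diverge, and only with exact updates. We prove that it learns a near-optimal policy with polynomially many samples and oracle calls under two main conditions. A linear policy must be optimal by an exchange argument with a margin, and the features must be well spread, for instance log-concave or smoothed. The result covers arbitrary context-dependent polytopes, nonlinear costs and context-dependent noise. It allows Monte Carlo estimates and approximate solvers, and it bounds the expected cost on new contexts. Without the margin, every algorithm needs exponentially many samples or oracle calls. The proof does not use convexity of the surrogate, which fails even in the simplest setting: the Jensen gap of the Gaussian sparse perturbation is not convex on simplices with five or more vertices. This answers a question of Bouvier et al.

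## 1 Introduction

A planner observes a context $x$, picks a decision $y$ in a finite set $\mathcal Y(x)\subset[0,1]^d$, and pays $c(x,y,\xi)$, where the noise $\xi$ is revealed afterwards. The set $\mathcal Y(x)$ consists of the vertices of a polytope $\mathcal C(x)$ and may be exponentially large. The context also provides a feature matrix $\phi=\phi(x)\in\mathbb R^{p\times d}$.

We normalize costs by $\min_y c(x,y,\xi)=0$. We write $\bar c(x,y)=\mathbb E[c(x,y,\xi)\mid x]$ for the mean cost and $\ell=\ell(x,\xi)$ for the Euclidean Lipschitz constant of $c(x,\cdot,\xi)$ on $\mathcal Y(x)$. For 0-1 decisions, $\ell$ is at most the largest cost.

**Assumption 1.** We are given independent samples $(x_1,\xi_1),\dots,(x_N,\xi_N)$ from an unknown law that satisfies $\mathbb E\exp\big((\ell+\|\phi\|)/L\big)\le2$.

**Policies with a combinatorial optimization layer.** Let $h(\theta)=\max_{y\in\mathcal Y(x)}\langle\theta,y\rangle$, and let $y(\theta)$ be a maximizer. A parameter $w\in\mathbb R^p$ defines the policy $x\mapsto y(\phi^\top w)$, with expected cost

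$$\mathcal R(w)=\mathbb E\,c\big(x,y(\phi^\top w),\xi\big).$$

During training, the layer is smoothed by a standard Gaussian vector $Z$ (Berthet et al., 2020). We set $F_\varepsilon(\theta)=\mathbb E_Zh(\theta+\varepsilon Z)$ and $F=F_1$.

**Alternating minimization algorithm.** Bouvier et al. (2025) train such policies with a solver for the single-scenario problem

$$\min_{y\in\mathcal Y(x)}\ c(x,y,\xi)-\kappa\langle\theta,y\rangle,\tag{1}$$

where $\kappa>0$. We denote an optimal solution by $y^c(\theta)$. Their algorithm alternates two steps, which we state with a tolerance $\tau$ and a parameter set $\mathcal W$. For linear models, fixing the perturbation scale to 1 only rescales $w$ and $\kappa$.

- *Decomposition.* Independently for each $i$, draw one or several fresh copies of $Z$. For each copy, solve (1) for $(x_i,\xi_i)$ and $\theta=\phi_i^\top w^{(t)}+Z$, up to an additive error $\tau$. Let $\mu_i^{(t+1)}$ be the average of these solutions.
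- *Coordination.* Let $w^{(t+1)}$ minimize over $\mathcal W$, up to an additive error $\tau$, the function

$$\Phi_t(w)=\frac1N\sum_{i=1}^N\Big[F(\phi_i^\top w)-\langle\phi_i^\top w,\mu_i^{(t+1)}\rangle\Big].\tag{2}$$

Up to a constant, (2) is a convex Fenchel–Young loss.

Bouvier et al. show that the exact iterates either converge to a stationary point of a surrogate objective or diverge. Their route to global optimality requires the convexity of a Jensen gap. They show that this convexity can fail on a polytope with four vertices, and they leave it open for the Gaussian perturbation on a simplex. This leaves the main question unanswered: when does the algorithm return a good policy?

**Related works.** Schiffer et al. (2026) list scalable cost minimization as an open problem for policies with optimization layers. Even for linear costs, empirical cost minimization is NP-hard (Elmachtoub and Grigas, 2022), so a global guarantee needs assumptions. Gupta and Huang (2024) bound the regret of a global minimizer of a non-convex surrogate for linear costs, and Bennouna et al. (2024) design another surrogate for misspecified linear costs. Aubin-Frankowski et al. (2024) give generalization bounds for perturbed policies.

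Two works are closest to ours. Mei et al. (2023) prove that exact softmax policy gradient converges asymptotically in a one-state problem when a linear score ranks all actions correctly, under a further condition on the features. From them we take the idea of following the iterates along such a score. We need the right ranking only for adjacent vertices, and our bounds do not depend on the number of decisions.

Diakonikolas et al. (2020) learn halfspaces with Massart noise under log-concave distributions through a non-convex surrogate. That problem is our case $\mathcal Y=\{0,1\}$, in which their exponents are better than ours. Our Assumption 3 is modeled on their upper and lower density bounds.

The comparison argument in Lemma 10 appears in Hazan's analysis of follow-the-perturbed-leader with an optimization oracle (Hazan, Algorithm 40). Interface formulas such as Lemma 9 are standard (see Milman and Neeman, 2022). Smoothed contexts were used by Kannan et al. (2018).

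**Contributions and outline.**

1. We prove a polynomial global convergence theorem for the inexact algorithm in the structured, contextual setting (Theorem 2). To our knowledge, it is the first such guarantee for training combinatorial optimization layers on nonlinear costs.
2. We show that its margin condition cannot be removed, whatever the algorithm (Theorem 3).
3. We answer the convexity question of Bouvier et al. in the negative (Theorem 4).

Section 2 states these results. Section 3 presents the Lyapunov function behind Theorem 2, and Section 4 concludes. The proofs are in the appendices.

**General notations.** The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The vector $Z$ is independent of everything else. The functions $h$, $F$ and $y(\cdot)$ depend implicitly on $x$. We set $r(w)=\sqrt{1+\|w\|^2}$ and

$$\bar F(w)=\mathbb EF(\phi^\top w),\qquad \nu(w)=\nabla\bar F(w)=\mathbb E[\phi\,y(\phi^\top w+Z)],\qquad \nu^c(w)=\mathbb E[\phi\,y^c(\phi^\top w+Z)].$$

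For an edge $e=[y,y']$ of $\mathcal C(x)$, we write $|e|=\|y'-y\|$ and $n_e=(y'-y)/|e|$. The letter $C$ denotes positive universal constants.

## 2 Global convergence and its limits

### 2.1 The exchange property

An exchange argument proves that an index rule is optimal by showing that each elementary move that raises the index lowers the cost. On a polytope, the elementary moves are the edges.

**Assumption 2.** There are a unit vector $w^*$, a margin $a\in(0,1]$ and a defect $\eta\ge0$ with the following property. Let $\theta^*=\phi^\top w^*$. For almost every $x$ and every edge $e=[y,y']$ with $t_e:=\langle\theta^*,n_e\rangle\ge0$,

$$\bar c(x,y)-\bar c(x,y')\ \ge\ \big(a\min\{t_e,1\}-\eta\big)\,|e|.\tag{3}$$

When $\eta=0$, the policy $w^*$ is optimal among *all* policies. Indeed, every vertex is joined to $y(\theta^*)$ by a path of edges along which the score does not decrease. The same argument shows that $w^*$ stays optimal when the feasible set is restricted to a face. Conversely, optimality on every face gives (3) with $a=\eta=0$.

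**Example 1.** Assumption 2 holds with $\eta=0$ in the following cases.

- On any polytope, $\bar c(x,y)=u_x(\langle\theta^*,y\rangle)$, where $u_x$ is unknown, depends arbitrarily on $x$, and satisfies $u_x'\le-a$.
- On the bases of a matroid, such as spanning trees or $k$-subsets, edges are swaps of two elements. It therefore suffices that $\bar c$ be a symmetric function of the selected scores, with partial derivatives at most $-a$. One instance is $c=\sum_{j\in y}\xi_j+\max_{j\in y}\xi_j$, with $\xi+\theta^*$ exchangeable given $x$.

On the permutahedron, (3) is the adjacent interchange argument of scheduling theory.

**Example 2.** Imitation and regression can both fail under Assumption 2. Let $\mathcal Y=\{0,1\}$, $\phi\sim\mathcal N(0,I_2)$ and

$$c(x,0,\xi)-c(x,1,\xi)=(2\operatorname{sign}\phi_1+\operatorname{sign}\phi_2)\,\xi,$$

where $\xi$ is independent of $x$ and equals $-1$ or $5$ with probabilities $2/3$ and $1/3$. Then (3) holds with $w^*=(1,0)$, $a=1$ and $\eta=0$. The anticipative decision is wrong with probability $2/3$ in every context. With infinite data, imitating it gives the direction $-w^*$, which is the worst policy. Least squares gives the direction $(2,1)$.

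**Remark 1.** The ordering of edges is also necessary for ruling out stationary points. Take finitely many instances, each with at least two decisions and with distinct mean costs at adjacent vertices. Add each of their edges as a further instance.

If some linear score increases strictly along all improving edges, Lemma 9 shows that $w\mapsto\mathbb E\,\bar c(x,y(\phi^\top w+Z))$ has no stationary point, under any distribution on the instances. Otherwise, Gordan's theorem gives a vanishing convex combination of the vectors $\phi(y'-y)$ over improving edges. A suitable distribution on these edges then makes $w=0$ stationary.

### 2.2 Well-spread features

The last assumption does not involve the costs. It says that near-ties between decisions are not too frequent, and that they carry information in every direction.

**Assumption 3.** There are $L',\lambda>0$ such that:

- (a) $\mathbb E[F_\varepsilon(\phi^\top u)-h(\phi^\top u)]\le L'\varepsilon^2$ for every unit vector $u$ and every $\varepsilon>0$;
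- (b) the function $\bar F-\lambda r$ is convex.

**Proposition 1.** *Suppose that Assumption 1 holds and that $|\mathcal Y(x)|\ge2$. Let $\sigma\in(0,1]$.*

1. *(Log-concave features.) Suppose that all edges have length at least $\sigma$. Suppose also that, given $\mathcal Y(x)$, the matrix $\phi$ is a centered log-concave vector of $\mathbb R^{pd}$ with covariance at least $\sigma^2I$. Then Assumption 3 holds with $L'$ and $1/\lambda$ polynomial in $(d,p,L,1/\sigma)$.*
2. *(Smoothed features.) Let $\phi=\phi_0+\sigma G$, where $G$ is a standard Gaussian matrix independent of $(\mathcal Y(x),\phi_0)$. Suppose that $\mathcal Y(x)\subset\{0,1\}^d$ and that each decision has another one within Hamming distance $k$. Suppose that $\mathbb P(\|\phi_0^\top u\|_\infty\le b\sigma)\ge1/2$ for every unit vector $u$. Then Assumption 3 holds with $L'=d/\sigma$ and $\lambda=\frac{\sigma^2}{2}\mathbb E(Z_1-b\sqrt k)_+$.*

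The proof is in Appendix C. In case 2, one can take $k=1$ for forests, matchings and assortments, and $k=2$ for matroid bases. If the columns of $\phi_0$ are $O(\sigma)$-subgaussian, with any dependence between them, then $\lambda\ge\sigma^2(2d)^{-O(k)}$.

### 2.3 Convergence of the inexact algorithm

We measure the alignment of $w$ with $w^*$ by $\rho(w)=\langle w,w^*\rangle/r(w)\in(-1,1)$.

**Theorem 2.** *There is a universal constant $C$ for which the following holds under Assumptions 1–3. Let $\kappa\ge3$ and*

$$M=\max\{d,p,L,L',1/\lambda,1/a\},\qquad K_0=C(M\log\kappa)^C,\qquad\alpha=\kappa^{-1/2}+\eta.$$

*Run $T$ iterations of the algorithm with*

$$\mathcal W=\{\|w\|\le\kappa^2\},\qquad\tau=\kappa^{-8},\qquad T\ge K_0\kappa^3,\qquad N\ge\kappa^9\log(NT),$$

*from any $w^{(0)}\in\mathcal W$ such that $1+\rho(w^{(0)})\ge\min\{1,\alpha\}$. Then*

$$\mathbb E\,\mathcal R(w^{(T)})\ \le\ \mathcal R(w^*)+K_0\,\big(\kappa^{-1/2}+\eta\big).$$

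The expectation is over the training set and the randomness of the algorithm. The proof is in Appendix B.

The initial condition holds for $w^{(0)}=0$. Since $1+\rho\ge1/(2r^2)$, it also holds in every direction as soon as $2r(w^{(0)})^2\le1/\alpha$. The initial point may depend on the training set.

When $\eta=0$, a value of $\kappa$ polynomial in $M$ and in the inverse target accuracy gives a policy that is near-optimal among all policies. One perturbation per sample suffices, so the algorithm solves $NT$ single-scenario problems. Projected stochastic gradient descent solves each coordination step with polynomially many calls to the layer, with failure probability at most $1/(\kappa T)$. Such failures only change the constant $C$.

### 2.4 The margin is needed

**Theorem 3.** *For every $d$, there is a family of problems indexed by unit vectors $w^*\in\mathbb R^{256d}$ with the following properties.*

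1. *Each problem satisfies Assumptions 1 and 3 with $L,L',1/\lambda=O(d)$. It satisfies (3) with $a=\eta=0$, and $\mathcal R(w^*)=0$.*
2. *There is an exact solver for (1) such that the following holds. Consider any learner that sees $N$ contexts and accesses the training costs only through $Q$ evaluations or solver calls. On some problem of the family, the policy it returns has expected cost at least $\frac12-(N+Q+2)(2/3)^d$.*

Thus the existence of an optimal linear policy is not enough for efficient learning. The proof, in Appendix D.1, uses standard Gaussian features.

### 2.5 The Jensen gap of the sparse perturbation

Let $\mathcal Y$ be the canonical basis of $\mathbb R^n$, so that $F(s)=\mathbb E\max_j(s_j+Z_j)$. The sparse perturbation regularizer is the conjugate $\Omega=F^*$, defined on the simplex. Its Jensen gap is

$$J(q^1,\dots,q^N)=\frac1N\sum_{i=1}^N\Omega(q^i)-\Omega\Big(\frac1N\sum_{i=1}^Nq^i\Big).$$

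For cost vectors $\gamma_1,\dots,\gamma_N$, the exact algorithm decreases the surrogate

$$\underline S(s)=\kappa\Big[F(s)-\frac1N\sum_{i=1}^NF(s-\gamma_i/\kappa)\Big].$$

Bouvier et al. observe that $J$ is convex if $(\nabla^2\Omega)^{-1}$ is matrix-concave (Bauschke and Borwein, 2001). This condition holds for the negentropy, and they leave it open for the sparse perturbation.

**Theorem 4.** *For all $n\ge5$ and $N\ge2$, the function $J$ is not convex. Moreover, for every $\kappa>0$, there are costs for which the exact algorithm has a fixed point that is not a local minimizer of $\underline S$.*

The proof is in Appendix D.2.

## 3 A linear Lyapunov function on the aggregated moments

Bouvier et al. show that coordination depends on the targets only through their aggregated moment, which it matches when it is exact and unconstrained. It therefore preserves every linear function of this moment, including one that the algorithm does not know. We use

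$$P(w)=\langle w^*,\nu(w)\rangle\in[P_-,P_+],\qquad P_\pm=\pm\,\mathbb Eh(\pm\theta^*).$$

In this section and in Appendix B, the hypotheses of Theorem 2 are in force. The letter $K$ denotes quantities of the form $C(M\log\kappa)^C\ge1$, which may change from one occurrence to the next.

The first lemma relates $P$ to the alignment.

**Lemma 5.** *For every $w$,*

$$\lambda\big(1\mp\rho(w)\big)\le|P_\pm-P(w)|\le K\big(1\mp\rho(w)\big)+K\kappa^{-4}.$$

To first order in $1/\kappa$, decomposition moves probability along the edges of the polytope toward lower cost. By the exchange property, these moves raise $P$. The remainder is the bias caused by anticipating the noise. It decays like $1/r(w)$, as the first-order gain does, so it stays under control when the policy becomes nearly deterministic.

**Lemma 6.** *If $\eta\le a/2$, then for every $w\in\mathcal W$,*

$$\langle w^*,\nu^c(w)\rangle-P(w)\ \ge\ \frac1{\kappa\,r(w)}\Big[\frac{1-\rho(w)^2}{K}-K\alpha^2\Big].$$

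Coordination keeps almost all of this gain. We gather the sampling and solver errors in

$$E_t=\sup_{w\in\mathcal W}\big\|\nabla\Phi_t(w)-\nu(w)+\nu^c(w^{(t)})\big\|.$$

**Lemma 7.** *If $E_t\le\kappa^{-4}$, then*

$$P(w^{(t+1)})+\frac{d+4L'}{\kappa^2\,r(w^{(t+1)})}\ \ge\ \langle w^*,\nu^c(w^{(t)})\rangle-K\kappa^{-4}.$$

**Lemma 8.** $\mathbb E\max_{t<T}E_t\le K\kappa^{-9/2}$.

Together, these lemmas show that $P$ obeys a logistic growth inequality until it is close to $P_+$.

## 4 Conclusion and perspectives

With well-spread features, an exchange argument that proves a linear policy optimal also proves that the primal-dual algorithm learns it. The guarantee survives sampling and approximate solves, and it needs no convex surrogate.

The analysis has limits. It treats linear models on a ball, and its exponents are large. Problems with strong interactions between decisions, including the benchmarks of Bouvier et al., need not satisfy (3) with a small defect. We also leave open the convexity of the Jensen gap for $n=3$ and $n=4$.

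## Appendix A Gaussian smoothing on a polytope

We have $\nabla F_\varepsilon(\theta)=\mathbb E_Zy(\theta+\varepsilon Z)$. Gaussian integration by parts gives

$$\partial_\varepsilon F_\varepsilon(\theta)=\mathbb E_Z\langle Z,y(\theta+\varepsilon Z)\rangle=\varepsilon\operatorname{tr}\nabla^2F_\varepsilon(\theta)\in[0,d],\tag{4}$$

where the upper bound comes from $\mathbb E_Zh(Z)\le d$.

For an edge $e$, let $N_e$ be the set of $v\in\mathbb R^d$ for which both endpoints of $e$ maximize $\langle v,\cdot\rangle$. This is a cone of dimension $d-1$ in $n_e^\perp$. Let $A_e(\theta)>0$ be the surface integral over $N_e$ of the density of $\theta+Z$.

**Lemma 9.** *For every $f:\mathcal Y(x)\to\mathbb R$,*

$$\nabla_\theta\,\mathbb E_Zf\big(y(\theta+Z)\big)=\sum_{e=[y,y']}A_e(\theta)\big(f(y')-f(y)\big)n_e,$$

*where each edge is counted once. In particular, $\nabla^2F(\theta)=\sum_eA_e(\theta)|e|\,n_en_e^\top$.*

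*Proof.* The probability of selecting $y$ is the mass of its normal cone under the law of $\theta+Z$. The facets of this cone are the sets $N_e$ for $e=[y,y']$, with outer normals $n_e$. By the divergence theorem, the gradient of this probability is $-\sum_{y'}A_{[y,y']}(\theta)\,n_{[y,y']}$. Multiply by $f(y)$ and sum over $y$. The Hessian formula is the case of the coordinate functions. ∎

For $s\in\mathbb R^{\mathcal Y(x)}$, let $h_s(v)=\max_y\{s_y+\langle v,y\rangle\}$, and let $y_s(v)$ be a maximizer. For $b\ge0$, define

$$\operatorname{gap}_s(y;v)=h_s(v)-s_y-\langle v,y\rangle,\qquad\Psi^s_b(v)=\max_y\big\{b\|y-y_s(v)\|-\operatorname{gap}_s(y;v)\big\}.$$

The function $\Psi_b^s$ is nondecreasing in $b$ and lies in $[0,b\sqrt d]$. We omit $s$ when $s=0$.

**Lemma 10.** *For all $s$, $\theta$ and $b\ge0$,*

$$\mathbb E_Z\Psi_b^s(\theta+Z)\le4db^2.\tag{5}$$

*Under Assumption 3(a), for all $w$ and $b\ge0$,*

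$$\mathbb E\Psi_b(\theta^*)\le8L'b^2,\tag{6}$$

$$\mathbb E\operatorname{tr}\nabla^2F(\phi^\top w)\le\frac{d+4L'}{r(w)},\qquad\mathbb E\Psi_b(\phi^\top w+Z)\le4b^2\,\frac{d+4L'(1+2b)}{r(w)}.\tag{7}$$

*Proof.* Keeping only $y$ and $y_s(v)$ in the maximum gives

$$\mathbb E_Zh_s(v+2bZ)-h_s(v)\ge\mathbb E\big(2b\|y-y_s(v)\|Z_1-\operatorname{gap}_s(y;v)\big)_+.$$

Restricting to $\{Z_1>0\}$ bounds the right side below by $\frac12\big(b\|y-y_s(v)\|-\operatorname{gap}_s(y;v)\big)$. Hence

$$\Psi^s_b(v)\le2\big[\mathbb E_Zh_s(v+2bZ)-h_s(v)\big].\tag{8}$$

Together with Assumption 3(a), this proves (6).

Let $\varepsilon=\sqrt{1+4b^2}$, so that $\varepsilon-1\le2b^2$. Averaging (8) gives

$$\mathbb E_Z\Psi_b^s(\theta+Z)\le2\,\mathbb E_Z\big[h_s(\theta+\varepsilon Z)-h_s(\theta+Z)\big].\tag{9}$$

The bracket is at most $(\varepsilon-1)h(Z)$, which proves (5).

Finally, $k(t)=\mathbb EF_t(\phi^\top w)$ is convex and nondecreasing on $[0,\infty)$. By homogeneity and Assumption 3(a),

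$$\|w\|\,k'(t)\le\|w\|\,\frac{k(2t)-k(0)}t\le4L't.$$

Since also $k'\le d$, we get $k'(t)\le(d+4L't)/r(w)$. At $t=1$, this is the first bound of (7), by (4). The second follows from (9), because $k(\varepsilon)-k(1)\le2b^2k'(\varepsilon)$ and $\varepsilon\le1+2b$. ∎

## Appendix B Proof of global convergence

Let $\Lambda=1+\ell+\|\phi\|+\|Z\|$. By Assumption 1, $\Lambda$ has exponential tails at scale $CM$. We can therefore fix $\Theta\in[1,K]$ such that

$$\mathbb E\big[\Lambda^3\mathbf 1_{\Lambda>\Theta}\big]\le\kappa^{-4}.\tag{10}$$

We repeatedly use that $r\le2\kappa^2$ on $\mathcal W$ and that $\alpha^2\ge\kappa^{-1}+\eta^2$.

### B.1 Proof of Lemma 5

We treat $P_+$. The argument does not use Assumption 2, so replacing $w^*$ by $-w^*$ treats $P_-$.

The derivative of $\bar F-\lambda r$ in the direction $w^*$ is $P-\lambda\rho$. By Assumption 3(b), for $t\ge0$,

$$P(w)-\lambda\rho(w)\le P(w+tw^*)-\lambda\rho(w+tw^*)\le P_+-\lambda\rho(w+tw^*).$$

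Letting $t\to\infty$ gives the lower bound.

For the upper bound, let $V=(\phi^\top w+Z)/r(w)$ and $\Gamma=\operatorname{gap}(y(V);\theta^*)$. Then $P_+-P(w)=\mathbb E\Gamma$. Since $y(V)$ is optimal for $V$,

$$\Gamma\le\|\theta^*-V\|\,\|y(V)-y(\theta^*)\|.\tag{11}$$

The unit vectors $(w^*,0)$ and $(w,1)/r(w)$ have inner product $\rho=\rho(w)$, so $\|\theta^*-V\|\le\Lambda\sqrt{2(1-\rho)}$. Set $b=2\Theta\sqrt{2(1-\rho)}$. On $\{\Lambda\le\Theta\}$,

$$\Gamma=2\Gamma-\Gamma\le b\|y(V)-y(\theta^*)\|-\Gamma\le\Psi_b(\theta^*).$$

Elsewhere, $\Gamma\le\sqrt d\,\Lambda$. By (6) and (10), $\mathbb E\Gamma\le64L'\Theta^2(1-\rho)+\sqrt d\,\kappa^{-4}$. ∎

### B.2 Proof of Lemma 6

Fix $(x,\xi)$, write $c(y)$ for the cost, and let $\theta=\phi^\top w$. Define

$$\psi(v)=h_{-c/\kappa}(v)-h(v)+\frac{c(y(v))}\kappa=\max_y\Big\{\frac{c(y(v))-c(y)}\kappa-\operatorname{gap}(y;v)\Big\}.$$

Then $0\le\psi\le\Psi_{\ell/\kappa}$. The gradient of $\theta\mapsto\mathbb E_Z\psi(\theta+Z)$ equals $\mathbb E_Z[\psi(\theta+Z)Z]$. Computing it term by term with Lemma 9 gives

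$$\mathbb E_Z\big[y^c(\theta+Z)-y(\theta+Z)\big]=\frac1\kappa\sum_{e=[y,y']}A_e(\theta)\big(c(y)-c(y')\big)n_e+\mathbb E_Z[\psi(\theta+Z)Z].\tag{12}$$

Take the inner product with $\theta^*$ and then the expectation. The left side becomes $\langle w^*,\nu^c(w)\rangle-P(w)$.

*The edge term.* Conditioning on $x$ replaces $c$ by $\bar c$. Orient each edge so that $t_e\ge0$. By (3) and $\eta\le a/2$,

$$\big(\bar c(x,y)-\bar c(x,y')\big)t_e\ \ge\ |e|\big(a\min\{t_e^2,t_e\}-\eta t_e\big)\ \ge\ |e|\Big(\frac a2\min\{t_e^2,t_e\}-\frac{\eta^2}{2a}\Big).$$

Since $t_e\le\|\phi\|$, we have $\min\{t_e^2,t_e\}\ge t_e^2/\Theta-\|\phi\|^2\mathbf 1_{\|\phi\|>\Theta}$. Lemma 9 and Assumption 3(b) give

$$\mathbb E\sum_eA_e(\theta)|e|\,t_e^2=\langle w^*,\nabla^2\bar F(w)w^*\rangle\ge\lambda\,\frac{1-\rho(w)^2}{r(w)}.$$

Also $\sum_eA_e(\theta)|e|=\operatorname{tr}\nabla^2F(\theta)\le d$. By (7) and (10), the edge term contributes at least

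$$\frac1\kappa\Big[\frac{a\lambda}{2\Theta}\,\frac{1-\rho(w)^2}{r(w)}-d\kappa^{-4}-\frac{\eta^2}{2a}\,\frac{d+4L'}{r(w)}\Big].$$

*The remainder.* Split according to whether $\Lambda\le\Theta$. By (7) and (10),

$$\big|\mathbb E[\psi(\theta+Z)\langle\theta^*,Z\rangle]\big|\le\Theta^2\,\mathbb E\Psi_{\Theta/\kappa}(\phi^\top w+Z)+\frac{\sqrt d}\kappa\,\mathbb E[\Lambda^3\mathbf 1_{\Lambda>\Theta}]\le\frac K{\kappa^2r(w)}.$$

Adding the two contributions proves the lemma. ∎

### B.3 Proof of Lemma 7

The Jacobian of $\theta\mapsto\mathbb E_Zy(\theta+Z)$ is $\mathbb E_Z[y(\theta+Z)Z^\top]$, whose operator norm is at most $\sqrt d$. The same holds for $y^c$. In particular, $\nu$ is $K$-Lipschitz.

Write $w^+=w^{(t+1)}$ and $g=\nu(w^+)-\nu^c(w^{(t)})$. Let $v=\kappa^{-6}(\kappa^2w^*-w^+)$. Then $w^++v\in\mathcal W$ and $\|v\|\le2\kappa^{-4}$. The near-optimality of $w^+$ gives

$$-\kappa^{-8}\le\Phi_t(w^++v)-\Phi_t(w^+)\le\langle g,v\rangle+E_t\|v\|+K\|v\|^2.$$

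Multiplying by $\kappa^4$, we obtain

$$\langle g,w^*\rangle\ge\kappa^{-2}\langle g,w^+\rangle-K\kappa^{-4}.$$

Since $\nu^c(w^{(t)})$ is a moment of feasible decisions,

$$\langle w^+,\nu^c(w^{(t)})\rangle\le\mathbb Eh(\phi^\top w^+)\le\bar F(w^+)=\langle w^+,\nu(w^+)\rangle+\mathbb E\langle Z,y(\phi^\top w^++Z)\rangle.$$

By (4) and (7), $\langle g,w^+\rangle\ge-(d+4L')/r(w^+)$. ∎

### B.4 Proof of Lemma 8

We bound $E_t$ by the sum of three errors.

*Training set.* Consider the functions

$$(x,\xi)\mapsto\langle v,\phi\,\mathbb E_Zy^c(\phi^\top w+Z)\rangle,\qquad\|v\|\le1,\ w\in\mathcal W.$$

They are bounded by $\sqrt d\|\phi\|$ and are Lipschitz in $(v,w)$ with constant $\sqrt d(\|\phi\|+\|\phi\|^2)$. Take $1/N$-nets of the two balls, giving at most $(3\kappa^2N)^{2p}$ pairs. Symmetrization and the maximal inequality for finitely many subgaussian variables give

$$\mathbb E\sup_{w\in\mathcal W}\Big\|\frac1N\sum_i\phi_i\,\mathbb E_Zy_i^c(\phi_i^\top w+Z)-\nu^c(w)\Big\|\le K\sqrt{\frac{\log N}N}.$$

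The same bound holds for $y$ and $\nu$.

*Solver.* A $\tau$-optimal solution $\hat y$ of (1) at $\theta+Z$ satisfies $\operatorname{gap}_{-c/\kappa}(\hat y;\theta+Z)\le\kappa^{-9}$. By (5),

$$b\,\mathbb E\|\hat y-y^c(\theta+Z)\|\le\kappa^{-9}+4db^2.$$

Take $b=\kappa^{-9/2}$. Given the data and the past, the mean of $\mu_i^{(t+1)}$ is then within $5d\kappa^{-9/2}$ of $\mathbb E_Zy_i^c(\phi_i^\top w^{(t)}+Z)$. This contributes at most $5d\kappa^{-9/2}\frac1N\sum_i\|\phi_i\|$ to each $E_t$.

*Monte Carlo.* Given the data and the past, the vectors $\mu_i^{(t+1)}\in[0,1]^d$ are independent. By Hoeffding's lemma, the centered part of $\frac1N\sum_i\phi_i\mu_i^{(t+1)}$ is subgaussian in each unit direction, with variance proxy at most $d\sum_i\|\phi_i\|^2/N^2$. This proxy depends only on the data. Taking the maximum over $t<T$ and over a $1/2$-net of the unit sphere gives an expected error of at most $K\sqrt{\log(2T)/N}$.

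Since $N\ge\kappa^9\log(NT)$, each of the three errors is at most $K\kappa^{-9/2}$ in expectation. ∎

### B.5 Proof of Theorem 2

Every policy has expected cost at most $\sqrt d\,\mathbb E\ell\le\sqrt dL$. We may therefore assume that $\alpha\le1/K$ for any fixed choice of $K$, since otherwise the conclusion is trivial. In particular, we assume that $\alpha\le1$ and $\eta\le a/2$.

By Lemma 8 and Markov's inequality, the event $\{\max_{t<T}E_t>\kappa^{-4}\}$ has probability at most $K\kappa^{-1/2}$. It contributes at most $K\alpha$ to the expected cost. We work on its complement and write $r_t$, $\rho_t$, $P_t$ for the values at $w^{(t)}$.

**Step 1: a logistic inequality.** By Lemma 5, $W=P_+-P_-$ lies in $[2\lambda,K]$. Set

$$\zeta_t=\frac{P_t-P_-}W\in[0,1],\qquad z_t=\zeta_t+\frac{d+4L'}{W\kappa^2r_t}.$$

Lemmas 6 and 7, with $\kappa^{-4}\le2/(\kappa^2r_t)$, give

$$z_{t+1}\ge z_t+\frac1{\kappa r_t}\Big[\frac{1-\rho_t^2}K-K\alpha^2\Big].$$

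We have $0\le z_t-\zeta_t\le K\alpha^2$. The upper bounds of Lemma 5 yield

$$z_t(1-z_t)\le\zeta_t(1-\zeta_t)+(z_t-\zeta_t)\le K(1-\rho_t^2)+K\alpha^2.$$

There are therefore $K_1$ and $K_2$, of the same form as $K$, such that

$$z_{t+1}\ge z_t+\beta_t\big(z_t(1-z_t)-\delta\big),\qquad0\le z_t-\zeta_t\le\delta,\tag{13}$$

where $\delta=K_2\alpha^2$ and $\beta_t=1/(K_1\kappa r_t)$. Note that $\beta_t\in[\beta,1]$, with $\beta=1/(2K_1\kappa^3)$.

**Step 2: solving the inequality.** Lemma 5 and the initial condition give $z_0\ge\lambda\alpha/W$. As $\alpha$ is small, we may assume that $z_0\ge4\delta$ and $\delta\le1/11$. When $z_t\in[4\delta,1-4\delta]$, inequality (13) gives

$$z_{t+1}\ge z_t+\tfrac\beta4\min\{z_t,1-z_t\}.$$

So $z_t$ grows geometrically until it reaches $1/2$, and then $1-z_t$ shrinks geometrically. The sequence exceeds $1-4\delta$ within $C\beta^{-1}\log(1/\delta)\le K\kappa^3$ iterations.

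From then on it stays at or above $1-7\delta$. Indeed, if $z_t>1-4\delta$, then $z_t\le1+\delta$ and (13) give $z_{t+1}\ge z_t-3\delta$. If $z_t\in[1-7\delta,1-4\delta]$, the sequence increases.

Thus $1-\zeta_T\le8\delta$, and Lemma 5 gives $1-\rho_T\le K\alpha^2<1$. The unit vector $\hat w=w^{(T)}/\|w^{(T)}\|$ satisfies $\langle\hat w,w^*\rangle\ge\rho_T$. Hence $\|\hat w-w^*\|\le K_3\alpha$, with $K_3$ of the same form as $K$.

**Step 3: from the direction to the cost.** Draw a new pair $(x,\xi)$. Let $\hat y=y(\phi^\top w^{(T)})$, $y^*=y(\theta^*)$ and $b=\Theta K_3\alpha$. On $\{\Lambda\le\Theta\}$, the argument for (11) gives $\operatorname{gap}(\hat y;\theta^*)\le b\|\hat y-y^*\|$. It follows that $b\|\hat y-y^*\|\le\Psi_{2b}(\theta^*)$ on this event. By (6) and (10),

$$\mathcal R(w^{(T)})-\mathcal R(w^*)\le\mathbb E\big[\ell\,\|\hat y-y^*\|\big]\le32L'\Theta b+\sqrt d\,\kappa^{-4}\le K\alpha.\qquad∎$$

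## Appendix C Proof of Proposition 1

We condition on $\mathcal Y(x)$ in case 1, and on $(\mathcal Y(x),\phi_0)$ in case 2. Let $X$ be the matrix $\phi$ with the row $Z^\top$ appended. Let $f$ be the upper semicontinuous version of its conditional density on $\mathbb R^D$, where $D=(p+1)d$. In both cases, $X$ has covariance at least $\sigma^2I$.

In case 1, $f$ is centered and log-concave. We use three known facts about such densities.

- (F1) There is a universal $c_0\in(0,1)$ such that $f(Y)\ge c_0^D\sup f$ whenever $\|Y\|\le\sigma/9$ (Lovász and Vempala, 2007, Theorem 5.14, after a linear change of variables).
- (F2) Every half-space whose boundary contains the origin has mass at least $1/3$ (ibid., Lemma 5.12).
- (F3) A set of mass $m$ has boundary measure at least $\min\{m,1-m\}/\big(C(\mathbb E\|X\|^2)^{1/2}\big)$ (Bobkov, 1999, Theorem 1.2).

Log-concavity and (F1) give, for $t\in(0,1/2]$ and $\|Y\|\le\sigma/9$,

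$$f\big((1-t)X+tY\big)\ge c_0^{Dt}f(X).\tag{14}$$

**Condition (a).** We claim that a small translation $\Delta$ moves the law of $X$ by at most $B\|\Delta\|$ in total variation. In case 2, this holds with $B=1/\sigma$.

In case 1, (14) shows that $f$ is at least $(c_0^t(1-t))^D$ times the density of $(1-t)X+tY$. These two laws are thus within $CDt$ in total variation. Comparing the choices $Y$ and $0$ proves the claim with $B=CD/\sigma$.

Now translate $\phi$ in the direction $u\mathbf e_j^\top$, where $\mathbf e_j$ is a basis vector. Since $\partial_jF_\varepsilon$ takes values in $[0,1]$, we get $\mathbb E\,\partial_j^2F_\varepsilon(\phi^\top u)\le B$. Summing over $j$ and integrating (4) in $\varepsilon$ proves (a) with $L'=dB$.

**Condition (b).** Fix $w$ and a unit vector $v$, and set $r=r(w)$ and $\rho=\langle v,w\rangle/r$. We must show that

$$\langle v,\nabla^2\bar F(w)v\rangle\ge\lambda(1-\rho^2)/r.$$

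Let $\tilde u=(w,1)/r$ and write $(v,0)=\rho\tilde u+\sqrt{1-\rho^2}\,\tilde v$, where $\tilde v$ is a unit vector orthogonal to $\tilde u$. Set

$$\Sigma_e=\{X:X^\top\tilde u\in N_e\},\qquad U_e=\tilde v\,n_e^\top.$$

The cone $\Sigma_e$ has codimension one and is invariant under translation along the unit matrix $U_e$. On this cone, $v^\top\phi\,n_e=\sqrt{1-\rho^2}\,\langle X,U_e\rangle$.

The cone lies in the graph $\langle Z,n_e\rangle=-w^\top\phi\,n_e$, whose area element is $r$. For $g\ge0$, the conditional expectation of $A_e(\phi^\top w)g(\phi)$ is therefore $r^{-1}\int_{\Sigma_e}gf$. Lemma 9 gives

$$\langle v,\nabla^2\bar F(w)v\rangle=\frac{1-\rho^2}r\ \mathbb E\sum_e|e|\int_{\Sigma_e}\langle X,U_e\rangle^2f.\tag{15}$$

*Case 1.* Let $t=1/D$. The two maps $X\mapsto(1-t)X\pm t\sigma U_e/9$ are bijections of $\Sigma_e$, with Jacobian $(1-t)^{D-1}\ge1/3$. Change variables, apply (14), and average over the two signs. This gives

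$$\int_{\Sigma_e}\langle X,U_e\rangle^2f\ge\frac{c_0}3\Big(\frac\sigma{9D}\Big)^2\int_{\Sigma_e}f.$$

The sets $\Sigma_e$ are the interfaces of the partition of $\mathbb R^D$ according to the value of $y(X^\top\tilde u)$. Each cell lies in a half-space through the origin, so its mass is at most $2/3$ by (F2). Summing (F3) over the cells gives

$$\sum_e\int_{\Sigma_e}f\ge\frac1{C\,\mathbb E[\|X\|^2\mid\mathcal Y(x)]^{1/2}}.$$

We have $|e|\ge\sigma$ and $\mathbb E\|X\|^2\le2L^2+d$. Jensen's inequality and (15) prove (b) with $\lambda=\sigma^3/\big(CD^2(L+\sqrt d)\big)$.

*Case 2.* On each line parallel to $U_e$, the function $f$ is proportional to a Gaussian density of variance at least $\sigma^2$. Hence $\int_{\Sigma_e}\langle X,U_e\rangle^2f\ge\sigma^2\int_{\Sigma_e}f$.

Let $r_\sigma=\sqrt{1+\sigma^2\|w\|^2}\le r$ and $\theta_0=\phi_0^\top w/r_\sigma$. By Lemma 9 and (4),

$$\sum_e|e|\int_{\Sigma_e}f=r\operatorname{tr}\nabla^2F_{r_\sigma}(\phi_0^\top w)\ge\mathbb E_Z\langle Z,y(\theta_0+Z)\rangle\ge F(\theta_0)-h(\theta_0).$$

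With probability at least $1/2$, we have $\|\theta_0\|_\infty\le b$. In that event, compare $y(\theta_0)$ with a decision at Hamming distance $j\in[1,k]$:

$$F(\theta_0)-h(\theta_0)\ge\mathbb E(\sqrt j\,Z_1-jb)_+\ge\mathbb E(Z_1-b\sqrt k)_+.$$

Substituting into (15) proves (b). ∎

## Appendix D Proofs of the negative results

### D.1 Proof of Theorem 3

Let $\mathcal Y=\{0,1\}^d$, and let $x=\phi$ be a standard Gaussian $256d\times d$ matrix. Let $(\xi_y)_{y\in\mathcal Y}$ be fair bits, independent of each other and of $x$. Set

$$c(x,y,\xi)=\xi_y\,\mathbf 1\{y\ne y(\theta^*)\}.$$

The mean cost is $0$ at $y(\theta^*)$ and $1/2$ elsewhere, and $\ell\le1$. Moreover, $\mathbb EF_\varepsilon(\phi^\top w)=d\sqrt{(\varepsilon^2+\|w\|^2)/(2\pi)}$. These facts prove the first claim.

Draw $w^*$ uniformly on the sphere. Call $\phi$ regular if its singular values lie in $[14\sqrt d,18\sqrt d]$. This fails with probability at most $2\exp(-d/2)\le2(2/3)^d$ (Davidson and Szarek, 2001, Theorem II.13).

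For regular $\phi$ and fixed $y$, the probability over $w^*$ that $y(\theta^*)=y$ is an orthant probability of $\mathcal N(0,\phi^\top\phi)$. Comparing this density with that of $\mathcal N(0,18^2d\,I)$ bounds the probability by $(9/7)^d2^{-d}\le(2/3)^d$.

The solver reads the costs in decreasing order of $\langle\theta,y\rangle$, with a fixed rule for ties, and stops at the first zero. The best decision it has read is optimal for (1).

Consider the run of the learner on the modified costs $\xi_y$. This run is independent of $w^*$, and it reads at most $2Q$ distinct bits in expectation. It coincides with the true run unless it reads the bit of $y(\phi_i^\top w^*)$ in some sample $i$. That event has probability at most $(2N+2Q)(2/3)^d$.

On a new context, the policy of the modified run selects $y(\theta^*)$ with probability at most $3(2/3)^d$. The true policy therefore selects it with probability at most $(2N+2Q+3)(2/3)^d$. Every other decision has mean cost $1/2$. The bound follows on average over $w^*$, and hence for some $w^*$. ∎

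### D.2 Proof of Theorem 4

**Step 1: reduction.** The map $\nabla F$ is a diffeomorphism from $V=\mathbf 1^\perp$ onto the relative interior of the simplex (Berthet et al., 2020; Bouvier et al., 2025). Let $s(q)$ be its inverse, and let $H(q)=\nabla^2F(s(q))$. By Lemma 9, $H(q)$ vanishes on $\mathbf 1$ and is positive definite on $V$. On $V$, we have $\nabla^2\Omega=H^{-1}$.

Let $\bar q$ and $\bar H$ be the averages of the $q^i$ and of the $H(q^i)$. For $v\in V$, the second derivative of $J$ in the direction $(H(q^i)v)_i$ is

$$v^\top\bar Hv-v^\top\bar HH(\bar q)^{-1}\bar Hv.$$

Convexity of $J$ would thus imply $\bar H\preceq H(\bar q)$. We will find points such that

$$\bar H_{nn}>H_{nn}(\bar q).\tag{16}$$

This also proves the second claim. With $\gamma_i=\kappa(s(\bar q)-s(q^i))$, the decomposition step at $s(\bar q)$ returns the $q^i$. So $s(\bar q)$ is a fixed point, and (16) says that $\partial_n^2\underline S<0$ there.

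**Step 2: asymptotics.** Let $u=(6,3,1,\dots,1,-n-6)\in V$. Consider the scores $s=Ru+b/R$ with $b_1=0$, and write $q(b)=\nabla F(s)$. All limits below are as $R\to\infty$, uniformly for bounded $b$.

Let $2\le j\le n-1$. On the event $\{Z_j-Z_1\ge s_1-s_j\}$,

$$s_j+Z_j\ge\tfrac12(s_1+s_j)+\tfrac12(Z_1+Z_j).$$

This event is independent of $Z_1+Z_j$ and of the other coordinates. We have $\frac12(s_1+s_j)\ge3.5R-o(1)$, while $s_k\le3R+o(1)$ for $k\ne1$. So, given the event, $j$ wins with probability tending to 1. Hence $q_j(b)=(1+o(1))\,\mathbb P(\sqrt2Z_1\ge s_1-s_j)$, and

$$\log\frac{q_j(b)}{q_j(0)}\to\frac{(6-u_j)b_j}2.\tag{17}$$

For the last coordinate, let $s^\circ=Ru+(b-\bar b\mathbf 1)/R$ be the projection of $s$ on $V$, where $\bar b=\frac1n\sum_jb_j$. The projection $z$ of $s+Z$ on $V$ has density proportional to $\exp(-\|z-s^\circ\|^2/2)$.

Decision $n$ wins when the coordinates $v_j=R(z_n-z_j)$, $j<n$, are all nonnegative. In these coordinates, $\langle s^\circ,z\rangle=-\sum_{j<n}s_j^\circ v_j/R$. Therefore

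$$q_n(b)=C_nR^{1-n}\exp\big(-\|s^\circ\|^2/2\big)\,I_R(s^\circ/R),\qquad I_R(m)=\int_{\mathbb R_+^{n-1}}\exp\Big(-\sum_{j<n}m_jv_j-\frac{\mathcal Q(v)}{R^2}\Big)dv,$$

for a constant $C_n$ and a fixed nonnegative quadratic form $\mathcal Q$.

Since $u_j>0$ for $j<n$, dominated convergence shows that $I_R(m)\to\prod_{j<n}m_j^{-1}$ in $C^1$ near $u$. Let $\chi(b)=\partial_{s_n}\log q_n=H_{nn}(q(b))/q_n(b)$. Differentiating the last display gives

$$\chi(b)=-s_n^\circ+\frac1{nR}\Big(\sum_{j<n}u_j^{-1}+o(1)\Big).$$

It follows that

$$\log\frac{q_n(b)}{q_n(0)}\to-\langle u,b\rangle,\qquad R\big(\chi(b)-\chi(0)\big)\to\bar b-b_n.\tag{18}$$

**Step 3: a segment on which $H_{nn}$ is not concave.** By (17) and (18), the continuous map

$$\mathcal A_R:(b_j)_{j\ge2}\mapsto\Big(\log\frac{q_j(b)}{q_j(0)}\Big)_{j\ge2}$$

converges locally uniformly to an invertible triangular linear map $\mathcal A$.

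Fix $t>0$ and let $g=(\log t,0,\dots,0)$. The solution $b^*$ of $\mathcal Ab^*=g$ is

$$b_2^*=\tfrac23\log t,\qquad b_3^*=\dots=b_{n-1}^*=0,\qquad b_n^*=\frac{3b_2^*}{n+6}.$$

The map $b\mapsto b^*-\mathcal A^{-1}(\mathcal A_R-\mathcal A)(b)$ sends the unit ball around $b^*$ into a concentric ball of radius $o(1)$. By Brouwer's theorem, $\mathcal A_R(b)=g$ for some $b=b^*+o(1)$.

Let $q[t]$ be the corresponding distribution. It is obtained from $q(0)$ by multiplying the second coordinate by $t$ and adjusting only the first. In particular, it is affine in $t$, and $q[1]=q(0)$. By (18),

$$H_{nn}(q[t])=H_{nn}(q[1])-\frac{q_n(0)}R\Big(\frac{2(2n-9)}{3n(n+6)}\log t+o(1)\Big).$$

The coefficient of $\log t$ inside the parentheses is positive for $n\ge5$. Choose $t_1,\dots,t_N>0$ with mean 1 and not all equal, so that $\sum_i\log t_i<0$. The points $q^i=q[t_i]$ have mean $q[1]$ and satisfy (16) for large $R$. ∎
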